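\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\Psg}{\mathcal P_{\rm sg}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\ii}{{\rm i}}

\begin{document}
\allowdisplaybreaks
\title{Deconvolution under Wasserstein Distance\\ in Unbounded Functional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a distribution on a Hilbert space can be estimated in
Wasserstein distance when each of $n$ sample points is observed in Gaussian white noise.
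Under an ellipsoidal moment condition, or its sub-Gaussian version, one equation gives the
minimax risk up to constant factors. It holds for every sample size, every noise level and
every ellipsoid whose axes decay at most geometrically. The equation shows that the
deconvolution errors of the coordinates add linearly, although the loss is built on a
Hilbert norm. It also shows that the tail condition, which has no effect on the rate for
clean data, changes the exponent for noisy data. In $\R^d$, with noise level
$\sigma\ge(\log n)^{-1/2}$, the risk under a moment condition has order
$1\wedge(\sigma d/\sqrt{\log n})$, with constants free of $d$.
\end{abstract}

\section{Introduction}
For probability measures $\mu,\nu$ on the Hilbert space $\ell_2$ and $p\in[1,\infty)$, the
\emph{Wasserstein distance} is
\[
W_p(\mu,\nu)=\inf\left\{(\E\|X-X'\|^p)^{1/p}:\ X\sim\mu,\ X'\sim\nu\right\}.
\]
It is a natural loss for estimating the law of a random function, because it does not
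require a dominating measure.

Estimation of $\mu$ from independent draws $X_1,\dots,X_n$ under this loss has been studied
since \cite{Dudley}; see \cite{FG,Fournier} for Euclidean spaces and \cite{WB,SP} for metric
spaces. Lei \cite{Lei} treated unbounded functional data through the moment condition
\begin{equation}\label{eq:rho}
\E\rho(X)^q\le1\,,\qquad \rho(x)=\Big[\sum_{m\ge1}(x_m/\tau_m)^2\Big]^{1/2},\qquad q>p\,.
\end{equation}
The worst-case error of the empirical measure is then of order $(\log n)^{-b}$ if
$\tau_m=m^{-b}$, and of order $e^{-\sqrt{2\log\gamma\log n}}$ if $\tau_m=\gamma^{-(m-1)}$.
Neither rate depends on $q$.

These results assume that each function is seen exactly. We ask what becomes of them when
the data are
\begin{equation}\label{eq:model}
Y_i=X_i+\sigma\zeta_i\,,\qquad 1\le i\le n\,,
\end{equation}
where $\sigma\ge0$ is known and the coordinates $\zeta_{i,m}$ are independent $N(0,1)$
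variables, independent of the $X_i$. The quantity of interest is the minimax risk over a
class $\cP$,
\[
R_n(\cP)=\inf_{\tilde\mu}\sup_{\mu\in\cP}\E W_p\big(\tilde\mu(Y_1,\dots,Y_n),\mu\big)\,.
\]

In a fixed dimension this is Wasserstein deconvolution \cite{CCDM}. Dedecker and Michel
\cite{DM} proved that the rate for Gaussian noise is $(\log n)^{-1/2}$ in every $\R^d$, with
constants that depend on $d$. Later work covers vanishing noise on the line \cite{DuM},
light-tailed mixing distributions on the line \cite{WY}, ordinary smooth noise \cite{RS},
and high-dimensional mixtures with a bounded number of components \cite{DWYZ}. For
functional data with added noise, \cite{DeM} estimates the density of the corrupted
process. The answer on an ellipsoid is decided by the way the risk grows with the
dimension, which these results do not give. To our knowledge the problem has not been
studied.

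In this paper we find the order of $R_n$ for the classes of \cite{Lei} and for their
sub-Gaussian versions, uniformly in $n$ and $\sigma$.

\subsection{Motivating examples.}
\textit{Example 1. Curves measured with error.} Model \eqref{eq:model} is the usual
idealization of a study with $n$ subjects and about $\sigma^{-2}$ noisy measurements of each
subject's curve. One can smooth each curve and form the empirical measure of the results.
The bias of this procedure does not vanish as $n$ grows. Our results say how much can be
gained by pooling subjects, and how small $\sigma$ must be for the noise to have no effect
on the rate.

\textit{Example 2. Generative models from corrupted data.} A generative model is sometimes
trained on noisy images only, with the aim of producing clean ones \cite{BPD}. A lower
bound on $R_n$ limits every such method, unless more is assumed about the images than
smoothness and a tail condition.

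\subsection{Overview of results.}\label{sec:overview}
Throughout, $1=\tau_1\ge\tau_2\ge\dots\ge0$ with $\tau_m\to0$, and $1\le p<q<\infty$,
$n\ge2$. In \eqref{eq:rho} we set $0/0=0$ and $x/0=\infty$ for $x\ne0$. We consider two
classes, and attach to each a sequence of \emph{effective noise levels} $\beta_m$:
\begin{align*}
\cP_q&=\{\mu:\ \E_\mu\rho(X)^q\le1\}\,, & \beta_m&=\sigma\,;\\
\Psg&=\{\mu:\ \E_\mu e^{\rho(X)^2}\le2\}\,, &
\beta_m&=\tau_m\sqrt{\log(1+\sigma^2/\tau_m^2)}\,.
\end{align*}
Other radii reduce to these by rescaling. The class $\Psg$ contains every centered Gaussian
process with $\sum_m{\rm Var}(X_m)/\tau_m^2\le3/8$. For $\epsilon>0$ put
\[
d(\epsilon)=\#\{m:\tau_m>\epsilon\}\,,\qquad
H(\epsilon)=\sum_{m\le d(\epsilon)}\log\frac{\tau_m}{\epsilon}\,,\qquad
S(\epsilon)=\sum_{m\le d(\epsilon)}\beta_m\,,
\]
and define
\begin{equation}\label{eq:eps}
\Phi(\epsilon)=H(\epsilon)+\frac{S(\epsilon)^2}{\epsilon^2}\,,\qquad
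\epsilon_n=\min\{\epsilon>0:\ \Phi(\epsilon)\le\log n\}\,.
\end{equation}
The minimum exists and lies in $(0,1]$, because $\Phi$ is nonincreasing and
right-continuous, $\Phi(0+)=\infty$ and $\Phi(1)=0$.

Our main result (Theorem \ref{thm:main}) is that, for both classes,
\[
R_n\asymp\epsilon_n\qquad\text{for all $n$ and all $\sigma\ge0$,}
\]
provided $\tau_m\ge\gamma^{-(m-1)}$ for some $\gamma>1$. The term $H$ is the volume estimate
of the metric entropy of the ellipsoid, and alone it produces the rates of \cite{Lei}. When
the second term dominates, \eqref{eq:eps} balances $\epsilon$ against
$\sum_{m\le d(\epsilon)}\beta_m/\sqrt{\log n}$. Each coordinate thus contributes an error
$\beta_m/\sqrt{\log n}$, and these errors are summed without being squared. Some
consequences are listed below.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|ccc}
$\tau_m$ & $\sigma=0$ & $\sigma>0$ fixed, $\cP_q$ & $\sigma>0$ fixed, $\Psg$\\\hline
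$m^{-b}$, $b<1$ & $(\log n)^{-b}$ & $(\log n)^{-b/(2b+2)}$ & $(\log\log n/\log n)^{b/2}$\\
$m^{-1}$ & $(\log n)^{-1}$ & $(\log n)^{-1/4}$ & $(\log\log n)^{3/2}/\sqrt{\log n}$\\
$m^{-b}$, $b>1$ & $(\log n)^{-b}$ & $(\log n)^{-b/(2b+2)}$ & $1/\sqrt{\log n}$\\
$\gamma^{-(m-1)}$ & $e^{-\sqrt{2\log\gamma\log n}}$ & $\log\log n/\sqrt{\log n}$ &
$1/\sqrt{\log n}$
\end{tabular}
\end{center}

In Section \ref{sec:upper} we reduce estimation in $W_p$ to estimation of the
characteristic function, with explicit dependence on the dimension. In Section
\ref{sec:lower} we show that $R_n\ge c\,\epsilon_n$ for every ellipsoid, using a secret
sharing scheme to build the least favorable distributions. Sections \ref{sec:euclid} and
\ref{sec:function} treat Euclidean and functional spaces. Proofs are in the appendices. Our
estimators use $\tau$ and $\sigma$, and we make no claim about their computational cost.

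\paragraph{Notation.}
$B_0=\{x:\rho(x)\le1\}$, and $\|x\|$ is the norm of $\ell_2$.\\
$\R^d$ is identified with the first $d$ coordinates of $\ell_2$, and $\Pi_d$ is the
projection onto it.\\
$\phi_\mu(\xi)=\E_\mu e^{\ii\langle\xi,X\rangle}$ is the characteristic function of $\mu$.\\
$\TV(\mu,\nu)=\sup_F|\mu(F)-\nu(F)|$, and $\mu\wedge\nu$ is the largest measure below
$\mu$ and $\nu$.\\
$a\asymp b$ means that $a/b$ lies between two positive constants.\\
In statements about $\Psg$ we set $q=2p$. Then $\E_\mu\rho(X)^q$ is bounded on $\Psg$ in
terms of $p$.

\section{A general upper bound}\label{sec:upper}
A standard way to bound $W_p(\mu,\nu)$ is to smooth both measures with a band-limited
kernel and compare the two densities on a large set \cite{CCDM,DM}. Under \eqref{eq:rho},
accuracy $\epsilon$ calls for a dilation of $B_0$ by a power of $1/\epsilon$. In dimension
$d$ this multiplies the volume by $\epsilon^{-cd}$, which is too much for a sharp result.
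We avoid the loss by smoothing more heavily on larger dilations of $B_0$. This plays the
role of the telescoping decomposition in \cite{FG,Lei}.

\subsection{Smoothing at several scales.}
The first lemma combines total variation bounds at different scales into one transport
plan. It is an application of the maximal coupling of Markov chains \cite{Gri,Gol}.

\begin{lemma}\label{lem:chain}
Let $\mu,\nu,\kappa_0,\dots,\kappa_J$ be probability measures on $\R^d$, with
$\E\|X\|^q\le M^q$ under $\mu$ and $\nu$. Let $Z_j\sim\kappa_j$, $v_{-1}=1$ and
$v_j=\TV(\mu*\kappa_0*\dots*\kappa_j,\ \nu*\kappa_0*\dots*\kappa_j)$. Then for every $r>p$,
\[
W_p(\mu,\nu)\le2\sum_{j=0}^J(\E\|Z_j\|^r)^{1/r}\,v_{j-1}^{1/p-1/r}+2Mv_J^{1/p-1/q}\,.
\]
\end{lemma}

Fix $d\ge1$ with $\tau_d>0$, and bandwidths $h\in(0,\infty)^d$ with $\rho(h)\le1$. Define
\begin{equation}\label{eq:QV}
Q=\prod_{m\le d}\Big[-\frac1{h_m},\frac1{h_m}\Big]\,,\qquad
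V=\prod_{m\le d}\frac{\tau_m}{\sqrt d\,h_m}\,,\qquad \theta=\frac{q-p}{4p(q+1)}\,.
\end{equation}
Let $\lambda$ be the mixture of the uniform distributions on $2^{-j}Q$, $j\ge0$, with
weights $2^{-j-1}$.

\begin{lemma}\label{lem:inversion}
There is an absolute constant $c_0\ge1$ such that, if $\E\rho(X)^q\le M^q$ under $\mu$ and
$\nu$, then
\[
W_p(\mu,\nu)\le C_{p,q,M}\Big\{\tau_{d+1}+\|h\|+
\big(c_0^dV\|\phi_\mu-\phi_\nu\|_{L^2(\lambda)}^2\big)^\theta\Big\}\,.
\]
\end{lemma}

\subsection{The upper bound.}
\begin{theorem}\label{thm:upper}
Let $\cP$ be $\cP_q$ or $\Psg$, and let $d,h$ be as above. Suppose that $\Delta>0$ and that
a jointly measurable statistic $\hat\phi(\xi)$ satisfies
$\E|\hat\phi(\xi)-\phi_\mu(\xi)|^2\le\Delta$ for all $\xi\in Q$ and $\mu\in\cP$. Then
\[
R_n(\cP)\le C_{p,q}\big\{\tau_{d+1}+\|h\|+(c_0^dV\Delta)^\theta\big\}\,.
\]
\end{theorem}

The simplest choice is
$\hat\phi(\xi)=e^{\sigma^2\|\xi\|^2/2}n^{-1}\sum_ie^{\ii\langle\xi,Y_i\rangle}$, which is
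unbiased and has variance at most $e^{\sigma^2\|\xi\|^2}/n$. For $t\in(0,1)$ take $d=d(t)$
and $h_m=t/\sqrt d$. Then $\rho(h)\le1$, $V=e^{H(t)}$ and $\|\xi\|\le d/t$ on $Q$. Hence,
for both classes,
\begin{equation}\label{eq:direct}
R_n(\cP)\le C_{p,q}\Big\{t+\Big(n^{-1}c_0^{d(t)}e^{H(t)+\sigma^2d(t)^2/t^2}\Big)^\theta\Big\}\,.
\end{equation}
The factor $c_0^{d(t)}$ is harmless, because enlarging $t$ by a constant factor reduces
$e^{H(t)}$ by a factor exponential in the dimension.

\section{A general lower bound}\label{sec:lower}
The lower bound of \cite{DM} perturbs a single coordinate. Perturbing $d$ coordinates
independently gains only a factor $\sqrt d$, since each perturbation can be detected from
its own coordinate. We construct two distributions that can be told apart only by seeing
through the noise in many coordinates of \emph{the same observation}. The probabilities of
doing so multiply, and this allows a larger perturbation in each coordinate.

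\subsection{Hiding a bit in one coordinate.}
A bit is stored as the parity of an integer. The two parities have matching moments, as is
customary in lower bounds for mixtures \cite{WY}. We also need the integer to stay of order
one, however many moments are matched.

\begin{lemma}\label{lem:pair}
For each $q\ge2$ there is $A=A(q)\ge2$ with the following property. For every integer
$k\ge1$ there are finitely supported distributions $\pi_0^k$ on the even integers and
$\pi_1^k$ on the odd integers such that, if $\Theta$ has either distribution,
\[
\E|\Theta|^q\le A\,,\qquad \E e^{u\Theta^2}\le1+Au\quad\text{for }0\le u\le\frac1{2k}\,,
\]
and such that for all $s>0$,
\[
\TV\big(\pi_0^k*N(0,s^2),\ \pi_1^k*N(0,s^2)\big)\le A\,(k/s^2)^{k/2}\,.
\]
\end{lemma}

\subsection{Spreading a bit over many coordinates.}
For weights $w_1,\dots,w_d$ and $I\subseteq\{1,\dots,d\}$ write $w(I)=\sum_{m\in I}w_m$.

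\begin{lemma}\label{lem:share}
Let $\alpha=1/1600$. For any nonnegative weights with sum one there are distributions
$P_0,P_1$ on $\{0,1\}^d$ such that
\begin{enumerate}
\item[(i)] $P_0$ and $P_1$ have the same marginal on every set $I$ with $w(I)<\alpha$;
\item[(ii)] $w(\{m:a_m\ne a'_m\})\ge\alpha$ whenever $P_0(a)>0$ and $P_1(a')>0$.
\end{enumerate}
\end{lemma}

For equal weights this is secret sharing by random linear codes \cite{CCGHV}; see also
\cite{BIVW}. That case suffices for $\cP_q$. For $\Psg$ the weights are proportional to
$\beta_m$ and can be very uneven. We handle them with a recursive scheme from
\cite{BL,KNY}, which realizes any access rule with a share of $2^{j-1}$ bits for the $j$th
party. The $j$th dyadic block of coordinates has enough room to store such a share.

\subsection{The lower bound.}
\begin{theorem}\label{thm:lower}
For every sequence $\tau$, every $\sigma\ge0$ and $\cP\in\{\cP_q,\Psg\}$, we have
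$R_n(\cP)\ge c_q\,\epsilon_n$, where $c_q>0$ depends only on $q$.
\end{theorem}

The two lemmas give a pair of distributions at distance of order $\epsilon$ whose noisy
versions are within $C^de^{-S(\epsilon)^2/\epsilon^2}$ in total variation. We place a copy
of one of them at each point of a packing of the ellipsoid. Each copy receives only its
share of the sample, and this is why the two terms of $\Phi$ add.

\section{Euclidean spaces: the price of dimension}\label{sec:euclid}
Here $\tau_1=\dots=\tau_d=1$ and $\tau_m=0$ for $m>d$, so that $\cP_q$ consists of the
distributions on $\R^d$ with $\E\|X\|^q\le1$.

\begin{theorem}\label{thm:euclid}
If $\sigma^2\log n\ge1$, then for every $d\ge1$,
\[
R_n(\cP_q)\asymp1\wedge\frac{\sigma d}{\sqrt{\log n}}\,,
\]
with constants depending only on $(p,q)$.
\end{theorem}

\begin{remark}
For fixed $d$ and $\sigma$ this is the rate of \cite[Theorem 1]{DM}, which is stated for
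the loss $W_p^p$ under a mixed moment condition of order above $2p$. The bandwidth in
\cite{DM} is already proportional to $\sqrt{d/\log n}$. What is new is that the bound holds
uniformly in $d$, and that the factor $d$ is necessary. For clean data the risk tends to
zero as soon as $d=o(\log n)$ \cite[Theorem 3.1]{Lei}. At a fixed noise level it does so if
and only if $d=o(\sqrt{\log n})$.
\end{remark}

\section{Functional spaces}\label{sec:function}
In this section we assume that, for some $\gamma>1$,
\begin{equation}\label{eq:decay}
\tau_m\ge\gamma^{-(m-1)}\qquad\text{for all }m\ge1\,.
\end{equation}
No further regularity of $\tau$ is needed. Both families in \cite{Lei} satisfy
\eqref{eq:decay}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:decay}, and let $\cP$ be $\cP_q$ or $\Psg$. Then for all $n\ge2$ and
$\sigma\ge0$,
\[
c_q\,\epsilon_n\le R_n(\cP)\le C_{p,q,\gamma}\,\epsilon_n\,.
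\]
\end{theorem}

Some assumption like \eqref{eq:decay} is needed for the upper bound. On the real line
without noise, $\epsilon_n=1/n$ while the risk is at least of order $n^{-1/2}$.

For $\cP_q$ the upper bound follows from \eqref{eq:direct}. For $\Psg$ we must reach higher
frequencies in the coordinates with $\tau_m<\sigma$. This is possible because $\phi_\mu$ is
then an entire function.

\begin{lemma}\label{lem:extra}
Suppose $0<\tau_d\le\sigma$, and let $u_m=\log(1+\sigma^2/\tau_m^2)$. There is a statistic
$\hat\phi(\xi)$ such that, for all $\mu\in\Psg$ and all $\xi\in\R^d$ with
$\sum_{m\le d}\tau_m^2u_m\xi_m^2\le\frac1{16}\log n$,
\[
\E|\hat\phi(\xi)-\phi_\mu(\xi)|^2\le11\,n^{-1/(8u_d)}\,.
\]
\end{lemma}

Analytic continuation has been used in deconvolution \cite{Meister} and in population
recovery \cite{PSW}. Here each coordinate is continued by a different amount, and the bound
has no factor depending on the number of coordinates.

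\subsection{Polynomial decay.}
\begin{corollary}\label{cor:poly}
Let $\tau_m=m^{-b}$ with $b>0$. Uniformly in $n\ge2$ and $0\le\sigma\le1$,
\[
R_n(\cP_q)\asymp(\log n)^{-b}+\Big(\frac{\sigma^2}{\log n}\Big)^{b/(2b+2)}\,.
\]
For fixed $\sigma>0$, as $n\to\infty$,
\[
R_n(\Psg)\asymp\begin{cases}
(\log\log n/\log n)^{b/2}&\text{if }b<1\,,\\
(\log\log n)^{3/2}(\log n)^{-1/2}&\text{if }b=1\,,\\
(\log n)^{-1/2}&\text{if }b>1\,.
\end{cases}
\]
\end{corollary}

The rate of \cite[Theorem 4.1]{Lei} therefore survives the noise if and only if
$\sigma^2=O((\log n)^{-2b-1})$. For fixed $\sigma$, the exponent $b/(2b+2)$ is the same for
all finite $q$. It is strictly smaller than the sub-Gaussian exponent $(b\wedge1)/2$.

\subsection{Exponential decay.}
\begin{corollary}\label{cor:exp}
Let $\tau_m=\gamma^{-(m-1)}$ and $e_n=e^{-\sqrt{2\log\gamma\log n}}$. For fixed $\sigma>0$,
as $n\to\infty$,
\[
R_n(\cP_q)\asymp\frac{\log\log n}{\sqrt{\log n}}\,,\qquad
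R_n(\Psg)\asymp\frac1{\sqrt{\log n}}\,.
\]
If $\sigma=\sigma_n$, then for either class $R_n\asymp e_n$ if and only if
$\sigma_n=O(e_n(\log n)^{-1/4})$.
\end{corollary}

The last statement uses the fact that the two terms of $\Phi$ add. Their maximum would put
the threshold at $e_n$ instead.

\subsection{When the finite-dimensional rate is attained.}
\begin{corollary}\label{cor:sum}
Assume \eqref{eq:decay} and fix $\sigma>0$. Then $R_n(\cP_q)\sqrt{\log n}\to\infty$, while
\[
R_n(\Psg)=O\big((\log n)^{-1/2}\big)\quad\Longleftrightarrow\quad
\sum_{m\ge1}\tau_m\sqrt{\log(e/\tau_m)}<\infty\,.
\]
\end{corollary}

When the series converges, the law of an entire sub-Gaussian process can be deconvolved at
the same rate as the law of one real variable.

\appendix
\section{Proofs for the general upper bound}
\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $X\sim\mu$ and $Z_0,\dots,Z_J$ be independent, and put $U_j=X+Z_0+\dots+Z_j$. Define
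$X',Z'_j,U'_j$ in the same way from $\nu$. Let $\mu_j,\nu_j$ be the laws of $U_j,U'_j$. Put
$\chi_j=\mu_j\wedge\nu_j$ and $\chi_{-1}=0$. The measure $\chi_{j-1}*\kappa_j$ lies below
both $\mu_j$ and $\nu_j$, so
\[
0\le a_j:=\chi_j-\chi_{j-1}*\kappa_j\le\mu_j-\chi_{j-1}*\kappa_j\,.
\]
Define a randomized stopping time $T$ as follows. If the walk has not stopped before time
$j\le J$, stop at $j$ with probability given by the density of $a_j$ with respect to
$\mu_j-\chi_{j-1}*\kappa_j$, evaluated at $U_j$. If it never stops, put $T=\infty$ and
$U_T=0$. By induction on $j$,
\begin{gather*}
\PP(T\ge j,\,U_j\in\cdot)=\mu_j-\chi_{j-1}*\kappa_j\,,\qquad
\PP(T=j,\,U_j\in\cdot)=a_j\,,\\
\PP(T>j,\,U_j\in\cdot)=\mu_j-\chi_j\,.
\end{gather*}
In particular $\PP(T>j)=v_j$. The same construction for $\nu$ uses the same $a_j$, so
$(T,U_T)$ and $(T',U'_{T'})$ have the same law. By the gluing lemma we may realize both
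walks on one space so that these pairs are equal. Then
\[
\|X-X'\|\le\sum_{j=0}^J(\|Z_j\|+\|Z'_j\|)\mathbf 1(T\ge j)+(\|X\|+\|X'\|)\mathbf 1(T>J)\,.
\]
Take $L_p$ norms and apply H\"older's inequality to each term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inversion}]
Since $\|x-\Pi_dx\|\le\tau_{d+1}\rho(x)$, projecting both measures onto $\R^d$ changes
$W_p$ by at most $2M\tau_{d+1}$. So assume that they live on $\R^d$. Let $D$ be any positive
number with $D\ge\|\phi_\mu-\phi_\nu\|_{L^2(\lambda)}$. It suffices to prove the bound with
$D$ in place of this norm.

Fix a Schwartz probability density $\kappa$ on $\R$ whose characteristic function vanishes
outside $[-1,1]$. For example, normalize $|\hat g|^2$ for a nonzero
$g\in C_c^\infty(-1/2,1/2)$. Let $Z_j=2^j(h_mK_{j,m})_{m\le d}$, where the $K_{j,m}$ are
independent with density $\kappa$. By Minkowski's inequality,
\begin{equation}\label{eq:Zmom}
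(\E\|Z_j\|^r)^{1/r}\le C_r2^j\|h\|\qquad(r\ge2)\,.
\end{equation}
We use the notation $U_j,v_j$ of Lemma \ref{lem:chain} and its proof.

\textit{Step 1: a set of small volume that carries $U_j$.}
Tile $\R^d$ by boxes with side lengths $h_1,\dots,h_d$. Let $x_1,\dots,x_N$ be the centers
of those that meet $\Pi_dB_0$. These boxes lie in $2\Pi_dB_0$, because $\rho(h)\le1$. The
unit ball of $\R^d$ has volume at most $(2\pi e/d)^{d/2}$, and therefore $N\le9^dV$.

Let $\psi(z)=\prod_{m\le d}(1+|z_m|/h_m)$. Then $\psi(y+z)\le\psi(y)\psi(z)$ and
$\int\psi^{-2}=\prod_m2h_m$. For $B>0$ the set $G=\bigcup_{i\le N}\{z:\psi(z-x_i)\le B\}$
thus satisfies
\[
{\rm vol}(G)\,{\rm vol}(Q)\le4^dNB^2\,.
\]
If $\rho(X)\le2^j$, then $\psi(2^{-j}X-x_i)\le2^d$ for some $i$. The vector
$2^{-j}(Z_0+\dots+Z_j)$ has independent coordinates, and its $m$th coordinate has absolute
mean at most $2h_m\E|K_{0,1}|$. So the mean of $\psi$ at this vector is at most
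$(1+2\E|K_{0,1}|)^d$. With $c_1=2(1+2\E|K_{0,1}|)$, Markov's inequality gives
\[
\PP(U_j\notin2^jG)\le M^q2^{-jq}+c_1^d/B\,.
\]
The same holds for $U'_j$.

\textit{Step 2: total variation.}
Let $f_j,f'_j$ be the densities of $U_j,U'_j$. The Fourier transform of $f_j-f'_j$ is
bounded in modulus by $|\phi_\mu-\phi_\nu|$ and vanishes outside $2^{-j}Q$. By Plancherel's
theorem and the definition of $\lambda$,
\[
{\rm vol}(2^jG)\int(f_j-f'_j)^2\le(2\pi)^{-d}\,{\rm vol}(G)\,{\rm vol}(Q)\,2^{j+1}D^2
\le2^{j+1}NB^2D^2\,.
\]
The Cauchy--Schwarz inequality on $2^jG$ now gives
$v_j\le M^q2^{-jq}+c_1^d/B+2^{j/2}B\sqrt ND$. Choose $B^2=c_1^d/(\sqrt ND)$, and put
$c_0=9c_1^2$ and $\eta=c_0^dVD^2$. Then
\[
v_j\le M^q2^{-jq}+2^{j+1}\eta^{1/4}\,.
\]

\textit{Step 3: summing the scales.}
If $\eta>1$ the claim holds because $W_p(\mu,\nu)\le2M$. Otherwise let $J\ge0$ be the
largest integer with $2^{J(q+1)}\le\eta^{-1/4}$. Then $v_j\le(M^q+2)2^{-jq}$ for $j\le J$.
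Since $q>p$, we can choose $r\ge2$ with $q(1/p-1/r)>1$. By \eqref{eq:Zmom}, the sum in
Lemma \ref{lem:chain} is at most $C\|h\|$. The last term there is at most
$C2^{-J(q/p-1)}\le C'\eta^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $L^2(\lambda)$ is separable, there are $\nu_1,\nu_2,\ldots\in\cP$ whose characteristic
functions are dense in $\{\phi_\nu:\nu\in\cP\}$. Let $\tilde\mu$ be the first $\nu_k$ for
which $\|\phi_{\nu_k}-\hat\phi\|_{L^2(\lambda)}$ is within $\sqrt\Delta$ of its infimum over
$k$. This is a measurable estimator, and
\[
\|\phi_{\tilde\mu}-\phi_\mu\|_{L^2(\lambda)}\le2\|\hat\phi-\phi_\mu\|_{L^2(\lambda)}+\sqrt\Delta\,.
\]
As $\lambda$ is a probability measure on $Q$, the left side has second moment at most
$9\Delta$. Apply Lemma \ref{lem:inversion} and Jensen's inequality, using $\theta\le1$.
\end{proof}

\section{Proofs for the general lower bound}
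\begin{proof}[Proof of Lemma \ref{lem:pair}]
Let $r=\lceil q/2\rceil+1$ and $A=4(4r)^{2r}$. Let $l$ be the largest odd integer with
$2r(l-1)\le k$, so that $l\ge(l+1)/2>k/(4r)$. With $T_l$ the Chebyshev polynomial of degree
$l$, put
\[
P(x)=\Big(\frac{T_l(x/k)}{lx/k}\Big)^{2r}\,,\qquad
y_j=P(j)\binom{2k}{k+j}\Big/\binom{2k}{k}\quad(|j|\le k)\,.
\]
Then $P$ is a nonnegative polynomial of degree at most $k$, with $P(0)=1$ and
$P(j)\le(4r/|j|)^{2r}$ for $1\le|j|\le k$. The ratio of binomial coefficients equals
$\prod_{i=1}^{|j|}(1-\frac{2i-1}{k+i})\le e^{-j^2/(2k)}$.

A finite difference of order $2k$ annihilates polynomials of lower degree, so
$\sum_j(-1)^jy_jj^i=0$ for $0\le i<k$. In particular the weights $y_j$ have the same total
over even $j$ as over odd $j$, and this total is at least $y_0=1$. Normalize them to obtain
$\pi_0^k$ and $\pi_1^k$. These have the same moments of all orders below $k$, and
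\[
\pi_a^k(j)\le(4r/|j|)^{2r}e^{-j^2/(2k)}\qquad(j\ne0,\ a=0,1)\,.
\]
The first two claims follow from $2r\ge q+2\ge4$, $\sum_{j\ne0}j^{-2}<4$ and
$e^{uj^2}-1\le uj^2e^{uj^2}$. In the same way,
\[
\E|\Theta|^k\le A\sup_{x>0}x^ke^{-x^2/(2k)}=Ak^ke^{-k/2}\,.
\]
Let $\varphi$ be the $N(0,s^2)$ density. Its $k$th derivative has $L_1$ norm at most
$s^{-k}\sqrt{k!}$, because the $k$th Hermite polynomial has Gaussian $L_2$ norm $\sqrt{k!}$.
Expand $\varphi(\cdot-j)$ in powers of $j$ up to degree $k-1$. The remainder has $L_1$ norm
at most $|j|^ks^{-k}/\sqrt{k!}$, and the polynomial terms have the same mean under $\pi_0^k$
and $\pi_1^k$. So the total variation distance is at most $Ak^ke^{-k/2}s^{-k}/\sqrt{k!}$.
Finally use $k!\ge(k/e)^k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:share}]
\textit{Step 1: an arbitrary access rule.}
Let $\cF$ be a family of subsets of $\{1,\dots,J\}$ that is closed under supersets and does
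not contain $\emptyset$. We claim that a bit $s$ can be encoded at random into shares
$g_j\in\{0,1\}^{2^{j-1}}$, $j\le J$, so that $(g_j)_{j\in T}$ determines $s$ when $T\in\cF$,
and has a law not depending on $s$ when $T\notin\cF$.

We use induction on $J$; the case $J=0$ is empty. Let $\cF_0$ consist of the sets
$T\subseteq\{2,\dots,J\}$ with $T\in\cF$, and $\cF_1$ of those with $T\cup\{1\}\in\cF$. Then
$\cF_0\subseteq\cF_1$. First share $s$ among parties $2,\dots,J$ according to $\cF_0$. If
$\{1\}\in\cF$, put $g_1=s$ and pad the other shares with zeros; both properties are then
clear. Otherwise let $g_1$ be a uniform bit, and independently share $s\oplus g_1$ among
parties $2,\dots,J$ according to $\cF_1$. Party $j\ge2$ receives $2\cdot2^{j-2}$ bits.

A set in $\cF$ recovers either $s$, or both $g_1$ and $s\oplus g_1$. Now let $T\notin\cF$.
The first sharing has on $T$ a law free of $s$. If $1\in T$, then
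$T\setminus\{1\}\notin\cF_1$, so the same is true of the second sharing given $g_1$. If
$1\notin T$, the second sharing encodes a uniform bit whatever $s$ is. This proves the
claim.

\textit{Step 2: storing a share.}
For each $\ell\ge1$, we claim that a message $g\in\{0,1\}^\ell$ can be encoded at random as
a word of length $4\ell$ with two properties. Any set of at most $4\ell/200$ letters is
uniformly distributed, and encodings of different messages differ in more than $4\ell/200$
letters.

Work over $\mathbb F_2$ and encode $g$ as $Gu+G'g$, where $u\in\mathbb F_2^{2\ell}$ is
uniform. Call a word light if it has at most $4\ell/200$ nonzero letters. It suffices to
find matrices $G,G'$ such that no nonzero light $y$ has $y^\top G=0$, and no nonzero $(u,g)$
makes $Gu+G'g$ light. The binary entropy of $1/200$ is below $1/16$, so there are at most
$2^{\ell/4}$ light words. Uniformly random matrices therefore fail with probability at most
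$2^{\ell/4}(2^{-2\ell}+2^{3\ell-4\ell})<1$.

\textit{Step 3: concatenation.}
Order the weights so that $w_1\ge w_2\ge\cdots$. If $w_1>1/8$, let $P_s$ be the point mass
at $(s,0,\dots,0)$. Otherwise split the coordinates into consecutive blocks $I_1,\dots,I_J$
with $|I_j|=2^{j+1}$. We fill the last block with coordinates of weight zero, which are
discarded at the end. Put $\bar w_j=|I_j|\min_{m\in I_j}w_m$ and $\bar w=\sum_j\bar w_j$.
Since $w(I_1)\le1/2$ and $w(I_{j+1})\le2\bar w_j$, we have $\bar w\ge1/4$.

Apply Step 1 with $\cF=\{T:\sum_{j\in T}\bar w_j\ge\bar w/2\}$. Then encode each $g_j$ on
the block $I_j$ by Step 2, with independent randomness. Let $P_s$ be the law of the result.

For (i), let $w(I)<\alpha$ and $T=\{j:|I\cap I_j|>|I_j|/200\}$. Then
$\sum_{j\in T}\bar w_j\le200\,w(I)<1/8$, so $T\notin\cF$. The letters of $I$ in blocks
outside $T$ are uniform, and independent of the shares and of the other blocks. The
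remaining letters depend on $s$ only through $(g_j)_{j\in T}$. This proves (i).

For (ii), take two outcomes with different values of $s$. The set of $j$ at which their
shares agree is not in $\cF$. The other blocks thus have $\sum\bar w_j>\bar w/2\ge1/8$. In
each of them the two words differ on a set of weight at least $\bar w_j/200$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\epsilon=\epsilon_n/2$, $d=d(\epsilon)\ge1$ and $S=S(\epsilon)$, so that
$\Phi(\epsilon)>\log n$. Take $A$ from Lemma \ref{lem:pair} with exponent $\bar q=q\vee2$,
and let $\delta>0$ be a small constant depending only on $A$.

\textit{Step 1: two distributions.}
Put $w_m=\beta_m/S$ for $m\le d$, or $w_m=1/d$ if $\sigma=0$. Let
$h_m=\delta\epsilon\sqrt{w_m}$. Let $\sigma_m=\sigma$ for $\cP_q$ and
$\sigma_m=\sigma\wedge\tau_m$ for $\Psg$, and set
\[
k_m=1\vee\lfloor\sigma_m^2/(4h_m^2)\rfloor\,.
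\]
For $s\in\{0,1\}$, draw $a\sim P_s$ from Lemma \ref{lem:share}. Given $a$, draw independent
$\Theta_m\sim\pi_{a_m}^{k_m}$. Let $\nu_s$ be the law of $Z=(h_m\Theta_m)_{m\le d}$.
Integers of different parity are at least $1$ apart. So by (ii) the supports of $\nu_0$ and
$\nu_1$ are at distance at least $\sqrt\alpha\,\delta\epsilon$. By Minkowski's inequality,
\begin{equation}\label{eq:Zsize}
(\E\|Z\|^{\bar q})^{2/\bar q}\le A\delta^2\epsilon^2\,.
\end{equation}

\textit{Step 2: their noisy versions are close.}
Let $F_{m,a}$ be the law of $h_m\Theta+\sigma\zeta$, with $\Theta\sim\pi_a^{k_m}$ and an
independent $\zeta\sim N(0,1)$. We claim that
\begin{equation}\label{eq:eta}
\eta_m:=\TV(F_{m,0},F_{m,1})\le A\exp\Big(-\frac{\beta_m^2}{16h_m^2}\Big)
=A\exp\Big(-\frac{w_mS^2}{16\delta^2\epsilon^2}\Big)\,.
\end{equation}
Note that $\beta_m\le\sigma$, and that $\tau_m\ge2h_m$ if $\delta\le1/2$. If
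$\sigma_m<2h_m$, then $\sigma_m=\sigma$, so the right side is at least $Ae^{-1/4}\ge1$.
Otherwise $\sigma_m^2/(8h_m^2)\le k_m\le\sigma_m^2/(4h_m^2)$, and Lemma \ref{lem:pair} gives
\[
\eta_m\le A\exp\Big(-\frac{\sigma_m^2}{16h_m^2}\log\frac{4\sigma^2}{\sigma_m^2}\Big)\,.
\]
The inequality $\sigma_m^2\log(4\sigma^2/\sigma_m^2)\ge\beta_m^2$ holds both when
$\sigma_m=\sigma$ and when $\sigma_m=\tau_m<\sigma$. This proves \eqref{eq:eta}.

Write $F_{m,a}=(1-\eta_m)G_m+\eta_mG_{m,a}$, where $G_m$ and $G_{m,a}$ are probability
measures and $G_m$ does not depend on $a$. Expand $\bigotimes_mF_{m,a_m}$ according to the
set $I$ of coordinates in which the second term is chosen, and average over $a\sim P_s$. By
(i), the terms with $w(I)<\alpha$ do not depend on $s$. Hence, if $\delta^2\le\alpha/16$,
\begin{equation}\label{eq:tv}
\TV\big(\nu_0*N(0,\sigma^2I_d),\ \nu_1*N(0,\sigma^2I_d)\big)
\le\sum_{I:\,w(I)\ge\alpha}\ \prod_{m\in I}\eta_m\le(2A)^de^{-S^2/\epsilon^2}\,.
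\end{equation}

\textit{Step 3: many copies.}
Let $r=\epsilon/(8A)$, and let $x_1,\dots,x_N$ be a maximal $r$-separated subset of
$\frac12\Pi_dB_0$. The balls of radius $r$ around these points cover $\frac12\Pi_dB_0$, so
$N\ge(4A)^de^{H(\epsilon)}$ by comparing volumes. For $\omega\in\{0,1\}^N$, let $\mu_\omega$
be the law of $X=x_i+Z$, where $i$ is uniform on $\{1,\dots,N\}$ and $Z\sim\nu_{\omega_i}$
given $i$.

We check that $\mu_\omega\in\cP$ for small $\delta$. Since $\rho(Z)\le\|Z\|/\epsilon$,
\eqref{eq:Zsize} gives $(\E\rho(X)^q)^{1/q}\le1/2+\sqrt A\,\delta\le1$. For $\Psg$ we have
$k_m\le\tau_m^2/(4h_m^2)$, so Lemma \ref{lem:pair} applies with $u=2h_m^2/\tau_m^2$.
Conditioning on $i$ and $a$,
\[
\E e^{\rho(X)^2}\le e^{1/2}\,\E e^{2\rho(Z)^2}
\le e^{1/2}\prod_{m\le d}\Big(1+\frac{2Ah_m^2}{\tau_m^2}\Big)\le e^{1/2+2A\delta^2}\le2\,.
\]

Suppose $\omega$ and $\omega'$ differ in one place. Coordinates beyond the $d$th are pure
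noise. By \eqref{eq:tv}, the two laws of $Y_1$ are within total variation
\[
N^{-1}(2A)^de^{-S^2/\epsilon^2}\le2^{-d}e^{-\Phi(\epsilon)}\le\frac1{2n}\,.
\]
So the two laws of the sample are within $1/2$. Write $|\omega-\omega'|$ for the Hamming
distance. Assouad's lemma \cite[Theorem 2.12]{Tsy} now shows that every estimator
$\hat\omega$ satisfies
\begin{equation}\label{eq:assouad}
\max_\omega\E_\omega|\hat\omega-\omega|\ge\frac N2\Big(1-\frac12\Big)=\frac N4\,.
\end{equation}

\textit{Step 4: separation.}
For small $\delta$ we have $\sqrt\alpha\,\delta\epsilon\le r/2$, and
$\PP(\|Z\|>r/4)\le1/16$ by \eqref{eq:Zsize}. Let $C_{i,s}$ be the set of points $x_i+z$ with
$z$ in the support of $\nu_s$ and $\|z\|\le r/4$. Sets with different indices $(i,s)$ are at
distance at least $\sqrt\alpha\,\delta\epsilon$. For any $\omega,\omega'$,
\[
\mu_\omega\Big(\bigcup_{i:\,\omega_i\ne\omega'_i}C_{i,\omega_i}\Big)\ge
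\frac{|\omega-\omega'|}N-\frac1{16}\,,\qquad
\mu_{\omega'}\Big(\bigcup_iC_{i,\omega'_i}\Big)\ge\frac{15}{16}\,.
\]
Therefore
$W_1(\mu_\omega,\mu_{\omega'})\ge\sqrt\alpha\,\delta\epsilon\,(|\omega-\omega'|/N-1/8)$.
Given an estimator $\tilde\mu$, let $\hat\omega$ minimize $W_1(\tilde\mu,\mu_{\hat\omega})$.
Then $W_p(\tilde\mu,\mu_\omega)\ge\frac12W_1(\mu_{\hat\omega},\mu_\omega)$, and
\eqref{eq:assouad} gives $R_n(\cP)\ge\sqrt\alpha\,\delta\epsilon/16$.
\end{proof}

\section{Proofs for Euclidean and functional spaces}
\begin{proof}[Proof of Theorem \ref{thm:euclid}]
For $\epsilon<1$ we have $\Phi(\epsilon)\ge\sigma^2d^2/\epsilon^2$, so the lower bound
follows from Theorem \ref{thm:lower}. For the upper bound let
$t=4c_0\sigma d/\sqrt{\log n}$. If $t\ge1$, estimate $\mu$ by the point mass at $0$.
Otherwise
\[
d\log c_0+H(t)=d\log\frac{c_0}t\le\frac{c_0d}t=\frac{\sqrt{\log n}}{4\sigma}\le\frac{\log n}4\,,
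\qquad\frac{\sigma^2d^2}{t^2}\le\frac{\log n}4\,.
\]
By \eqref{eq:direct}, $R_n\le C(t+n^{-\theta/2})$. This is at most $C't$ because
$t\ge1/\log n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
Sums over $m$ run from $1$ to $d$. Let $\Lambda=\sum_m\tau_m^2u_m\xi_m^2$. For
$w\in\mathbb C$ put $z_m=\xi_mw^{\lfloor u_m\rfloor}$, and define
\[
\Gamma_i(w)=\exp\Big\{\sum_m\Big[\ii z_mY_{i,m}+\frac{\sigma^2}2z_m^2
+\frac{\tau_m^2}4(z_m^2-\xi_m^2)\Big]\Big\}\,,\qquad G(w)=\E\Gamma_1(w)\,.
\]
For $y\in\R^d$ we have $2|\langle y,X\rangle|\le\sum_m\tau_m^2y_m^2+\rho(X)^2$. Hence
$\E e^{-2\langle y,Y_1\rangle}\le2\exp\{\sum_m(\tau_m^2+2\sigma^2)y_m^2\}$. Taking
$y={\rm Im}\,z$ gives
\begin{equation}\label{eq:second}
\E|\Gamma_1(w)|^2\le2\exp\Big\{\sum_m\Big[\sigma^2|z_m|^2+\frac{\tau_m^2}2(|z_m|^2-\xi_m^2)\Big]\Big\}\,.
\end{equation}
This bound is locally uniform in $w$, so $G$ is entire. Averaging over the noise cancels
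the terms $\sigma^2z_m^2/2$. Thus $G(1)=\phi_\mu(\xi)$, and the same calculation without
noise gives
\begin{equation}\label{eq:Gbound}
|G(w)|\le\sqrt2\exp\Big\{\sum_m\frac{\tau_m^2}4(|z_m|^2-\xi_m^2)\Big\}\,.
\end{equation}

Let $g_k$ and $\hat g_k$ be the Taylor coefficients at $0$ of $G$ and of
$n^{-1}\sum_i\Gamma_i$. By Cauchy's formula, $\E\hat g_k=g_k$. With
$K=\lceil\frac14\log n\rceil$ and $r=e^{-1/(2u_d)}$, define
\[
\hat\phi(\xi)=\sum_{0\le k<K}\big(1-r^{2(K-k)}\big)\hat g_k\,.
\]
These are the weights used by Babenko \cite{Bab} to approximate bounded analytic functions.

\textit{Variance.} On the circle $|w|=1/e$ we have $|z_m|\le|\xi_m|$, and
\[
\sigma^2|z_m|^2\le e\sigma^2e^{-u_m}\xi_m^2=e\tau_m^2(1-e^{-u_m})\xi_m^2\le e\tau_m^2u_m\xi_m^2\,.
\]
So \eqref{eq:second} is at most $2e^{e\Lambda}\le2n^{1/4}$ there. By Cauchy's formula,
$\hat g_k$ has standard deviation at most $\sqrt2\,e^kn^{-3/8}$. Summing over
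$k\le\frac14\log n$ shows that $\hat\phi(\xi)$ has standard deviation at most $3n^{-1/8}$.

\textit{Bias.} On the circle $|w|=1/r$ we have
$|z_m|^2-\xi_m^2\le(e^{u_m/u_d}-1)\xi_m^2\le2u_m\xi_m^2/u_d$, because $u_m\le u_d$. So
\eqref{eq:Gbound} is at most $\sqrt2\,e^{\Lambda/(2u_d)}$ there. Let
$P_r(\vartheta)=\sum_{j\in\mathbb Z}r^{|j|}e^{\ii j\vartheta}$ be the Poisson kernel, which
is positive and has mean one. Then
\[
\phi_\mu(\xi)-\E\hat\phi(\xi)=r^K\sum_{k\ge0}r^{|k-K|}r^{-k}g_k
=\frac{r^K}{2\pi}\int_0^{2\pi}G(e^{\ii\vartheta}/r)\,e^{-\ii K\vartheta}P_r(\vartheta)\,d\vartheta\,.
\]
The squared bias is therefore at most $2e^{(\Lambda-K)/u_d}\le2n^{-3/(16u_d)}$. Add the
variance $9n^{-1/4}$ and use $u_d\ge\log2>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Theorem \ref{thm:lower}. For the upper bound let $t=L\epsilon_n$, where
$L\ge4$ is a large constant depending on $(p,q,\gamma)$. If $t\ge1$, estimate $\mu$ by the
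point mass at $0$. Otherwise let $d=d(t)\ge1$. By \eqref{eq:decay},
\begin{equation}\label{eq:td}
t\ge\tau_{d+1}\ge\gamma^{-d}\,.
\end{equation}

Case 1: $\cP=\cP_q$, or $\cP=\Psg$ and $\tau_d\ge\sigma$. Then $\beta_m^2\ge\sigma^2\log2$
for $m\le d$, so $\sigma^2d^2/t^2\le S(\epsilon_n)^2/\epsilon_n^2$. Also
$H(t)\le H(\epsilon_n)-d\log L$. Since $\Phi(\epsilon_n)\le\log n$, \eqref{eq:direct} gives
\[
R_n\le C\{t+(c_0/L)^{d\theta}\}\,.
\]
If $L\ge c_0\gamma^{1/\theta}$, the second term is at most $t$ by \eqref{eq:td}.

Case 2: $\cP=\Psg$ and $\tau_d<\sigma$. Let $S=S(t)$ and $h_m=t\sqrt{\beta_m/S}$. Then
$\|h\|=t$ and $\rho(h)\le t/\tau_d\le1$. For $\xi\in Q$,
\begin{equation}\label{eq:budget}
\sum_{m\le d}\beta_m^2\xi_m^2\le\frac{S^2}{t^2}\le\frac{\log n}{L^2}\,.
\end{equation}
By Lemma \ref{lem:extra}, Theorem \ref{thm:upper} applies with $\Delta=11n^{-1/(8u_d)}$.

The function $x\mapsto x\log(1+\sigma^2/x)$ is increasing, so $\beta_1\ge\dots\ge\beta_d$.
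Hence $s:=S/\beta_d\ge d$ and $h_m\ge t/\sqrt s$. By \eqref{eq:td},
\[
V\le(\sqrt s/t)^d\le e^{(1+\log\gamma)s^2}\,.
\]
Moreover $\beta_d^2\ge t^2u_d$, so \eqref{eq:budget} gives $\log n\ge L^2s^2u_d$. Thus
$\Delta\le11e^{-L^2s^2/8}$. For $L$ large,
\[
(c_0^dV\Delta)^\theta\le\gamma^{-s^2}\le\gamma^{-d}\le t\,,
\]
and Theorem \ref{thm:upper} gives $R_n\le Ct$.
\end{proof}

In the remaining proofs we use Theorem \ref{thm:main} and the identity
$H(\epsilon)=\int_\epsilon^1d(s)\,ds/s$.

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Condition \eqref{eq:decay} holds with $\gamma=2^b$. For $s<1$ we have
$s^{-1/b}/2\le d(s)\le s^{-1/b}$. So $d(\epsilon)\asymp H(\epsilon)\asymp\epsilon^{-1/b}$
for $\epsilon\le1/2$. For $\cP_q$ this gives
$\Phi(\epsilon)\asymp\epsilon^{-1/b}+\sigma^2\epsilon^{-2-2/b}$, and the first claim
follows.

For $\Psg$ and fixed $\sigma$ we have $\beta_m\asymp m^{-b}\sqrt{\log(em)}$. As
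$\epsilon\to0$, the term $S(\epsilon)^2/\epsilon^2$ has order
\[
\epsilon^{-2/b}\log(1/\epsilon)\quad(b<1)\,,\qquad
\epsilon^{-2}\log^3(1/\epsilon)\quad(b=1)\,,\qquad\epsilon^{-2}\quad(b>1)\,.
\]
In each case it dominates $H(\epsilon)$. Solving \eqref{eq:eps} gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
With $x=\log(1/\epsilon)>0$ we have $d(\epsilon)=\lceil x/\log\gamma\rceil$ and
\[
\frac{x^2}{2\log\gamma}\le H(\epsilon)\le\frac{(x+\log\gamma)^2}{2\log\gamma}\,.
\]
For fixed $\sigma$ and $\epsilon\to0$, it follows that $\Phi(\epsilon)\asymp x^2/\epsilon^2$
for $\cP_q$ and $\Phi(\epsilon)\asymp1/\epsilon^2$ for $\Psg$. This gives the two rates.

The lower bound on $H$ shows that $\epsilon_n\ge e_n$ for every $\sigma$. So
$R_n\asymp e_n$ if and only if there is $L\ge\gamma^2$ with $\Phi(Le_n)\le\log n$ for all
large $n$. For any fixed $L\ge\gamma^2$ and large $n$,
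\[
c_\gamma\sqrt{\log n}\le\log n-H(Le_n)\le C_{\gamma,L}\sqrt{\log n}\,,\qquad
d(Le_n)=(1+o(1))\sqrt{2\log n/\log\gamma}\,.
\]
For both classes, $(\sigma\wedge\epsilon)^2\log2\le\beta_m^2\le\sigma^2$ when
$m\le d(\epsilon)$. If $\sigma_n=O(e_n(\log n)^{-1/4})$, the upper bound on $\beta_m$ gives
$\Phi(Le_n)\le\log n$ for a large $L$. Conversely, if $\Phi(Le_n)\le\log n$ for large $n$,
the lower bound on $\beta_m$ gives $\sigma_n\wedge Le_n=O(e_n(\log n)^{-1/4})$. For large
$n$ this minimum must be $\sigma_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sum}]
We have $\epsilon_n\to0$ and $\epsilon_n\sqrt{\log n}\ge S(\epsilon_n)$. So
$\epsilon_n\sqrt{\log n}\to\infty$ whenever $\sum_m\beta_m=\infty$, which is always the case
for $\cP_q$. For $\Psg$ we have $\beta_m\asymp\tau_m\sqrt{\log(e/\tau_m)}$. If
$\sum_m\beta_m<\infty$, then $S$ is bounded and
$H(\epsilon)\le\sum_m\tau_m/\epsilon=O(1/\epsilon)$. Hence $\Phi(\epsilon)=O(\epsilon^{-2})$
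and $\epsilon_n=O((\log n)^{-1/2})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bab} K.~I. Babenko. Best approximations to a class of analytic functions.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.} 22, 1958.
\bibitem{BL} J.~Benaloh and J.~Leichter. Generalized secret sharing and monotone functions.
\emph{CRYPTO}, 1988.
\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson. Bounded
indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.
\bibitem{BPD} A.~Bora, E.~Price and A.~G. Dimakis. AmbientGAN: generative models from lossy
measurements. \emph{ICLR}, 2018.
\bibitem{CCDM} C.~Caillerie, F.~Chazal, J.~Dedecker and B.~Michel. Deconvolution for the
Wasserstein metric and geometric inference. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{CCGHV} H.~Chen, R.~Cramer, S.~Goldwasser, R.~de~Haan and V.~Vaikuntanathan. Secure
computation from random error correcting codes. \emph{EUROCRYPT}, 2007.
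\bibitem{DM} J.~Dedecker and B.~Michel. Minimax rates of convergence for Wasserstein
deconvolution with supersmooth errors in any dimension. \emph{J. Multivariate Anal.} 122,
2013. arXiv:1302.6103.
\bibitem{DeM} A.~Delaigle and A.~Meister. Nonparametric density estimation for
intentionally corrupted functional data. \emph{Statist. Sinica} 31, 2021.
\bibitem{DWYZ} N.~Doss, Y.~Wu, P.~Yang and H.~H. Zhou. Optimal estimation of
high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.
\bibitem{Dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence.
\emph{Ann. Math. Statist.} 40, 1969.
\bibitem{DuM} C.~Durot and D.~Mukherjee. Minimax optimal rates of convergence in the
shuffled regression, unlinked regression, and deconvolution under vanishing noise.
arXiv:2404.09306, 2024.
\bibitem{Fournier} N.~Fournier. Convergence of the empirical measure in expected
Wasserstein distance: non asymptotic explicit bounds in $\R^d$. arXiv:2209.00923, 2022.
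\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance
of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{Gol} S.~Goldstein. Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete} 46, 1979.
\bibitem{Gri} D.~Griffeath. A maximal coupling for Markov chains.
\emph{Z. Wahrsch. Verw. Gebiete} 31, 1975.
\bibitem{KNY} I.~Komargodski, M.~Naor and E.~Yogev. How to share a secret, infinitely.
\emph{Theory of Cryptography Conference}, 2016.
\bibitem{Lei} J.~Lei. Convergence and concentration of empirical measures under Wasserstein
distance in unbounded functional spaces. \emph{Bernoulli} 26, 2020. arXiv:1804.10556.
\bibitem{Meister} A.~Meister. Deconvolving compactly supported densities.
\emph{Math. Methods Statist.} 16, 2007.
\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh and Y.~Wu. Sample complexity of population
recovery. arXiv:1702.05574, 2017.
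\bibitem{RS} J.~Rousseau and C.~Scricciolo. Wasserstein convergence in Bayesian and
frequentist deconvolution models. arXiv:2309.15300, 2023.
\bibitem{SP} S.~Singh and B.~P\'oczos. Minimax distribution estimation in Wasserstein
distance. arXiv:1802.08855, 2018.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer,
2009.
\bibitem{WB} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence
of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.
\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method
of moments. \emph{Ann. Statist.} 48, 2020.
\end{thebibliography}
\end{document}
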